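# The shift parameter and the tensor-train ranks of repeated squaring for the MTTA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masetti and Robol compute the mean time to absorption (MTTA) of a network of $k$ Markov components by repeatedly squaring a matrix $M$ in the tensor-train (TT) format. This matrix comes from a splitting of the generator which depends on a shift $\gamma$. We ask how much of the rank of $M^n$ belongs to the model, and how much is created by the splitting.

We consider absorbing networks whose synchronizations are broadcasts, and we measure errors in the infinity norm. Suppose that each cut of the train is crossed by a bounded number of synchronizations, which together fire at most $D$ times, and that $\gamma$ is at least twice the largest exit rate. We prove that, for fixed $D$, ranks $L^{D/2}(1+L\rho^2/\gamma^2)$ suffice, up to a factor polylogarithmic in $k$, $L$, $n$ and the inverse accuracy. Here $L$ bounds the expected number of transitions before absorption, and $\rho$ is the largest total local rate. For every $D$ we give networks that attain this bound, up to such factors, for all these shifts and all orderings. In particular, the iterates for $k$ independent components can need rank of order $k$, although their transition matrix has rank one. A shift larger by a factor of order $\sqrt k$ brings this rank down to a polylogarithmic one.

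## 1. Introduction

Reliability models are usually assembled from many small components, and the resulting continuous time Markov chain has exponentially many states. Stochastic Automata Networks (SANs) [2] describe its generator $Q$ compactly, and tensor trains [3] extend the compression to the other matrices and vectors in a computation. This combination has been used for steady-state distributions [4], for time-marginal distributions [5], and for the mean time to absorption [1].

The method of Masetti and Robol [1] separates the local transitions $R$ from the rest of the generator, and sums a Neumann series by repeated squaring. Up to a correction in one column, the matrix being squared is

$$
M=I+(\gamma I-R)^{-1}Q .
$$

The value of the MTTA does not depend on the shift $\gamma$. Nevertheless, it is observed in [1] that larger shifts give smaller ranks, and the choice is left to experimental tuning. This suggests that part of the rank is produced by the algorithm itself. The aim of this paper is to determine how large that part is, and which shift removes it.

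The available rank estimates do not address this question. Exponential sums apply to inverses of Kronecker sums [6]. Kressner and Uschmajew [7] treat more general well-conditioned definite systems by balancing the convergence of an iteration against its rank growth. For nearest neighbor operators, Arad, Kitaev, Landau and Vazirani [8] bound the ranks of a polynomial of degree $n$ by $e^{O(\sqrt n\log n)}$. Gelß, Matera, Schneider and Uschmajew [9] have recently applied this bound to definite systems and dissipative differential equations, in Euclidean norms. For quantum spin chains, Osborne [10] gives ranks exponential in time. In our setting $M$ is not a nearest neighbor operator, the exponent $n$ doubles at each step, and $n$ must grow with $\gamma$. An estimate which only increases with the degree cannot show a benefit from a larger shift.

We work with networks in which synchronizations are broadcasts and each cut is crossed at most $D$ times along a trajectory. The case study of [1] is of this type. For $\gamma$ at least twice the largest exit rate, we show that $M^n$ can be approximated in the infinity norm with TT-ranks

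$$
w^D\,L^{D/2}\left(1+\frac{L\,\|R\|_\infty^2}{\gamma^2}\right),
$$

up to a factor which is polylogarithmic for fixed $D$ (Theorem 4.4). Here $w$ bounds the number of synchronizations across a cut. The parameter $L$ bounds the expected number of transitions, and is $O(k)$ for components of bounded size without repair. The synchronization rates need not be small.

Both $L^{D/2}$ and the last factor are necessary (Theorem 6.1). The last factor is already present in the test problems of [1], for every topology and every ordering (Theorem 6.2). For independent components and a small shift, it can make the iterates less compressible than the inverse they are used to compute. These statements concern best approximations of the exact iterates; we do not analyze a particular rounding procedure.

Section 2 fixes the model, and Section 3 collects two tools on low-rank approximation. The upper bounds are proved in Section 4, and their consequences for the algorithm are discussed in Section 5. Section 6 contains the lower bounds, and Section 7 concludes.

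## 2. Stochastic Automata Networks

Throughout, $\|\cdot\|$ is the infinity norm (the largest absolute row sum) and $\mathbf 1$ is the vector of all ones. A network of $k\ge2$ automata lives on the product $\mathcal{PS}$ of their state spaces, and has generator

$$
Q=R+W+\Delta,\qquad R=\bigoplus_{i=1}^kR^{(i)},\qquad W=\sum_{s\in\mathcal{ST}}\bigotimes_{i=1}^kW^{(s,i)} .
$$

All the factors are non-negative, and $\Delta=-\operatorname{diag}((R+W)\mathbf 1)$. We set

$$
\lambda=\|\Delta\|>0,\qquad \rho=\|R\|\le\lambda .
$$

A *cut* separates the automata $1,\dots,j$ from the automata $j+1,\dots,k$. We make three assumptions.

**(A1)** Each synchronization $s$ is a *broadcast*: it has a sender, and $W^{(s,i)}$ is stochastic for every other automaton $i$.

Thus the rate of $s$ depends only on the state of its sender, and $\Delta$ is a Kronecker sum of non-positive diagonal matrices. The support of $s$ consists of its sender and of the automata with $W^{(s,i)}\neq I$. We say that $s$ *crosses* a cut if its support meets both sides.

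**(A2)** Each cut is crossed by at most $w$ synchronizations, where $w\ge1$. Along any trajectory, from any state of $\mathcal{PS}$, they fire at most $D$ times in total.

**(A3)** From any state of $\mathcal{PS}$, the expected total number of firings, local or not, is at most $L$, where $L\geq 1$.

Local repairs are allowed, as long as (A3) holds. At a fixed cut we write

$$
R=R_1\oplus R_2,\qquad \Delta=\Delta_1\oplus\Delta_2,\qquad W=W_1\oplus W_2+\sum_{a=1}^wU_a\otimes V_a, \tag{2.1}
$$

where the last sum contains the crossing synchronizations. Note that $\|U_a\|\,\|V_a\|\le\lambda$. By (A2), a product of the matrices $R$, $\Delta$, $W_1\oplus W_2$ and $U_a\otimes V_a$ vanishes if it has more than $D$ factors of the last kind.

For $\gamma\geq\lambda$, the splitting $Q=(R-\gamma I)+(\gamma I+\Delta+W)$ gives the iteration matrix

$$
M=(I-R/\gamma)^{-1}K,\qquad K=I+(\Delta+W)/\gamma\ge0 .
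$$

We only use it when $\gamma\ge2\lambda$ or $R$ is nilpotent, so that $M=\sum_{\ell\ge0}(R/\gamma)^\ell K$. The correction in one column is treated in Section 5.1.

The matrix $K+R/\gamma$ is the stochastic matrix of the usual uniformization. The chain can therefore be driven by a Poisson clock of rate $\gamma$, each ring being either *local*, with weights $R/\gamma$, or *counted*, with weights $K$. Let $\nu(t)$ be the number of counted rings up to time $t$. Its intensity lies between $\gamma-\rho$ and $\gamma$. The rows of $M^n$ are the distributions of the state just after the $n$-th counted ring.

## 3. Low-rank tensors

The rank of a matrix $X$ on $\mathcal{PS}$ *at a cut* is the smallest number of terms in a representation $X=\sum_\alpha A_\alpha\otimes B_\alpha$ across that cut. These numbers are the TT-ranks of $X$ [3]. They are subadditive and submultiplicative.

We denote by $\operatorname{rank}_\varepsilon(X)$ the least $r$ such that some real $Y$ with all TT-ranks at most $r$ satisfies $\|X-Y\|\le\varepsilon$. This norm controls the error for every initial distribution and every bounded reward vector.

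### 3.1. From cuts to trains

In the infinity norm, approximations at the single cuts cannot be combined by orthogonal projections. We use instead the bisection argument of Savostyanov [11], with truncated pseudoinverses as in Osinsky [12]. Those papers treat the entrywise maximum norm, so we include a proof.

We need two properties of the norm. The first is $\|A\otimes B\|=\|A\|\,\|B\|$. The second is that $\|(f\otimes\mathrm{id})X\|\le\|X\|$ for any functional $f$ of norm one on the left factors, and likewise on the right. Indeed, an absolute row sum of $(f\otimes \mathrm{id})X$ has the form $f(A)$, where $A=\sum_{y}\pm X((\cdot,x),(\cdot,y))$ has norm at most $\|X\|$.

**Lemma 3.1.** *Suppose that, for every cut, $X$ is within $\varepsilon>0$ of a real matrix of rank at most $r$ at that cut, where $r\geq1$. Then $X$ is within $(6r^2)^{\lceil\log_2k\rceil}\varepsilon$ of a real matrix with all TT-ranks at most $r$.*

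*Proof.* Write the approximation at the cut $j$ as $X_j=\sum_{\alpha,\beta}B^j_{\alpha\beta}\,u^j_\alpha\otimes v^j_\beta$, with at most $r$ values for each index. By Auerbach's lemma and the Hahn–Banach theorem, we may take $u^j_\alpha$ and $v^j_\beta$ of norm one, with biorthogonal functionals $f^j_\alpha$ and $g^j_\beta$ of norm one. Let $f^0$ and $g^k$ be the identity on scalars. For $0\le i<l\le k$, let $X[i,l]$ be the array with entries

$$
X[i,l]_{\alpha\beta}=(f^i_\alpha\otimes\mathrm{id}\otimes g^l_\beta)X .
$$

These entries are matrices on the automata $i+1,\dots,l$. In products of such arrays, entries are multiplied by $\otimes$.

Bisect $[0,k]$ recursively into unit intervals, obtaining a tree of height $\lceil\log_2k\rceil$, and put $\delta_h=(6r^2)^h\varepsilon$. At the leaves, set $Y[j-1,j]=X[j-1,j]$. If $[i,l]$ has height $h$ and is split at $j$, set

$$
Y[i,l]=Y[i,j]\,B^+\,Y[j,l],
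$$

where $B^+$ is the pseudoinverse of $B=B^j$ after the singular values below $\delta=\delta_{h-1}$ have been discarded. Then $Y[0,k]$ is a tensor train with ranks at most $r$.

We claim that, at height $h$, each entry of $Y[i,l]-X[i,l]$ has norm at most $\delta_h-\varepsilon$. This is clear at the leaves. For the inductive step, fix $\alpha$ and $\beta$. Let $u$ be the row with entries $(f^i_\alpha\otimes\mathrm{id})u^j_{\alpha'}$, and $v$ the column with entries $(\mathrm{id}\otimes g^l_\beta)v^j_{\beta'}$. All these entries have norm at most one.

Applying the functionals to $X-X_j$ shows that row $\alpha$ of $X[i,j]$, column $\beta$ of $X[j,l]$, and $X[i,l]_{\alpha\beta}$ are entrywise within $\varepsilon$ of $uB$, $Bv$ and $uBv$, respectively. By induction, $Y[i,l]_{\alpha\beta}=(uB+p)B^+(Bv+q)$, where the entries of $p$ and $q$ have norm at most $\delta$. Hence

$$
Y[i,l]_{\alpha\beta}-uBv=u(BB^+B-B)v+uBB^+q+pB^+Bv+pB^+q .
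$$

The entries of $BB^+B-B$, $BB^+$, $B^+B$ and $B^+$ are bounded by $\delta$, $1$, $1$ and $1/\delta$. Each of the four terms therefore has norm at most $r^2\delta$. The total error is at most $4r^2\delta+\varepsilon\le\delta_h-\varepsilon$. ∎

### 3.2. A criterion for large rank

The lower bounds rest on the following principle: the rank is large if the two sides of a cut can separately recover the same label, and this label takes many values.

**Lemma 3.2.** *Fix a cut, a stochastic matrix $P$, a finite set $\mathcal A$, and states $x_a$ and $y_b$ of the two sides, for $a,b\in\mathcal A$. For each pair $(a,b)$, let $(x,y)$ be distributed as row $(x_a,y_b)$ of $P$. Let $\kappa$ be a discrete random variable on the same probability space, taking each value with probability at most $p$. Suppose that there are maps $f,g$ such that, for each $(a,b)$,*

$$
f(a,x)=g(b,y)=(a,b,\kappa) \tag{3.1}
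$$

*with probability at least $0.9$. Then $\operatorname{rank}_{1/2}(P)\ge0.3\,|\mathcal A|^2/p$.*

*Proof.* For a matrix $X$ on $\mathcal{PS}$, define a matrix indexed by the values of $f$ and $g$ by

$$
\Phi(X)_{uv}=\sum_{f(a,x)=u}\ \sum_{g(b,y)=v}X\big((x_a,y_b),(x,y)\big).
$$

The map $\Phi$ sends a Kronecker product across the cut to a matrix of rank at most one. Moreover, $\sum_{u,v}|\Phi(X)_{uv}|\le|\mathcal A|^2\|X\|$.

The outcomes satisfying (3.1) contribute to $\Phi(P)$ a non-negative diagonal matrix $\Theta$, with entries at most $p$ and trace at least $0.9|\mathcal A|^2$. The other outcomes contribute total mass at most $0.1|\mathcal A|^2$.

Let $\|P-Y\|\le1/2$, where $Y$ has rank $r$ at the cut. The nuclear norm is at most the sum of the moduli of the entries, so $\Theta-\Phi(Y)$ has nuclear norm at most $0.6|\mathcal A|^2$. By the Eckart–Young–Mirsky theorem, this norm is at least $0.9|\mathcal A|^2-rp$. ∎

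## 4. Ranks of the iterates

In this section (A1)–(A3) hold, $\gamma\ge2\lambda$, and $C$ denotes absolute constants. It is convenient to work with

$$
G_n=M^n(I-R/\gamma)^{-1}=\sum_{\ell\ge0}P_{n,\ell},
$$

where $P_{n,\ell}$ is the sum of all products of $n$ factors $K$ and $\ell$ factors $R/\gamma$.

Let $H_n(t)_{xy}$ be the probability that the chain started at $x$ is in $y$ at time $t$, with $\nu(t)=n$. Conditioning on the number of rings gives $H_n(t)=\sum_\ell e^{-\gamma t}\frac{(\gamma t)^{n+\ell}}{(n+\ell)!}P_{n,\ell}$. Consequently,

$$
G_n=\gamma\int_0^\infty H_n(t)\,dt,\qquad H_n(t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-in\varphi}E(t,\varphi)\,d\varphi, \tag{4.1}
$$

where, with $z=e^{i\varphi}$,

$$
E(t,\varphi)=e^{-\gamma t(1-z)}\exp\big(t(R+z\Delta+zW)\big).
$$

We will restrict the two integrals to short ranges, and then approximate the integrand by piecewise polynomials.

### 4.1. Complex times

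If $A$ is diagonal, the Lie product formula gives the entrywise inequality

$$
|\exp(A+B)|\le\exp(\operatorname{Re}A+|B|), \tag{4.2}
$$

and the right-hand side is monotone in $\operatorname{Re}A$ and $|B|$. The next lemma bounds the resulting majorants. Its second part is a version of Khasminskii's exponential moment bound, applied to the number of firings.

**Lemma 4.1.** *Let $(R_*,W_*,\Delta_*)$ be $(R,W,\Delta)$, or one of the triples $(R_1,W_1,\Delta_1)$ and $(R_2,W_2,\Delta_2)$ in (2.1). For $m,m'\ge0$ and real $\psi$, let*

$$
Y=\exp\big(m(R_*+W_*+\cos\psi\,\Delta_*)+m'R_*\big).
$$

*Then $\|Y\|\le\exp(\lambda m\psi^2/2+\rho m')$. If $\psi^2\le1/(2L)$, then also $\|Y\|\le2e^{2\rho m'}$.*

*Proof.* If $A$ has non-negative off-diagonal entries and $Av\le cv$, then $e^Av\le e^cv$. Put $B=R_*+W_*$. Since $B\mathbf 1\le-\Delta_*\mathbf 1\le\lambda\mathbf 1$, the choice $v=\mathbf 1$ gives the first bound.

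For the second, let $f$ be the vector of the expected numbers of firings of $B$ in the possibly killed chain with generator $B+\Delta_*$. We claim that $f\le L\mathbf 1$. For the whole network this is (A3). For one side of a cut, note that by (A3) there is a global state in which nothing is enabled. Start the opposite side in its part of this state. It then stays still until the first crossing firing, and until that moment our side evolves according to $B+\Delta_*$. The claim follows again from (A3).

We have $(B+\Delta_*)f=-B\mathbf 1$. Thus $v=\mathbf 1+f/L$ satisfies $\mathbf 1\le v\le2\cdot\mathbf 1$ and $(B+\Delta_*)v\le-B\mathbf 1/L$. The hypothesis on $\psi$ gives $1-\cos\psi\le\cos\psi/(2L)$, and so

$$
(B+\cos\psi\,\Delta_*)v=\cos\psi\,(B+\Delta_*)v+(1-\cos\psi)Bv\le0 .
$$

Since $R_*v\le2\rho v$, we obtain $Y\mathbf 1\le Yv\le e^{2\rho m'}v$. ∎

### 4.2. Localization of the integrals

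Fix a parameter $\Lambda\ge D+2+\log(w(n+1))$, and assume in this subsection that $n\ge1000\Lambda$. Define

$$
t_0=n/\gamma,\qquad \theta=\max\{n^{-1/2},(1000\Lambda L)^{-1/2}\},\qquad \delta=2\theta\sqrt\Lambda<0.07 .
$$

Let $\varphi_0>0$ be the solution of $n(\theta+\varphi_0)\varphi_0=32\Lambda$. Then

$$
\varphi_0\le\frac{32\Lambda}{n\theta},\qquad \varphi_0\le\sqrt{32\Lambda/n}\le\theta\sqrt{32\Lambda}. \tag{4.3}
$$

The matrices of Lemma 4.1 satisfy

$$
\|Y\|\le2\exp(2\psi^2/\theta^2+2\rho m')\qquad\text{for } m\le5t_0,\quad|\psi|\le3\theta+\varphi_0 . \tag{4.4}
$$

If $\theta=n^{-1/2}$, this follows from the first bound in the lemma, because $\lambda t_0\le n/2$. Otherwise $n>1000\Lambda L$, so that $3\theta+\varphi_0\le0.3/\sqrt L$ and the second bound applies.

Finally, set

$$
t_-=t_0e^{-\delta},\qquad t_+=\frac{ne^{\delta}}{\gamma-\rho},\qquad \mathcal I=[t_-e^{-\delta},\,t_+e^{\delta}] .
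$$

Since $\rho\le\gamma/2$, we have

$$
\mathcal I\subset[t_0/2,3t_0],\qquad|\mathcal I|\le Ct_0(\theta\sqrt\Lambda+\rho/\gamma). \tag{4.5}
$$

**Lemma 4.2.** *There is a function $\chi:\mathcal I\to[0,1]$ such that*

$$
\Big\|G_n-\frac\gamma{2\pi}\int_{-\varphi_0}^{\varphi_0}\int_{\mathcal I}e^{-in\varphi}\chi(t)E(t,\varphi)\,dt\,d\varphi\Big\|\le Cne^{-\Lambda}. \tag{4.6}
$$

*Proof.* Take

$$
\chi(t)=\frac1{\theta\sqrt\pi}\int_{\log t_--\delta/2}^{\log t_++\delta/2}e^{-(\log t-v)^2/\theta^2}\,dv .
$$

Since $\operatorname{erfc}(\sqrt\Lambda)\le e^{-\Lambda}$, we have $\chi\ge1-e^{-\Lambda}$ on $[t_-,t_+]$, and $\chi\le e^{-\Lambda}$ at the endpoints of $\mathcal I$. The function $\chi$ is analytic in the right half-plane, and $|\chi(te^{i\alpha})|\le e\,\chi(t)$ for $t>0$ and $|\alpha|\le\theta$.

We first restrict the time. The variable $\nu(t)$ lies stochastically between Poisson variables of means $(\gamma-\rho)t$ and $\gamma t$. By the Chernoff bound, both $\mathbb P(\nu(t_-)\ge n)$ and $\mathbb P(\nu(t_+)\le n)$ are at most $e^{-n\delta^2/4}\le e^{-\Lambda}$.

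After any stopping time, the expected further time spent with $\nu=n$ is at most $1/(\gamma-\rho)\le2/\gamma$. The row sums of $H_n(t)$ are the probabilities $\mathbb P(\nu(t)=n)$. Treating the ranges $t<t_-$, $t\in[t_-,t_+]$ and $t>t_+$ separately, we get

$$
\Big\|G_n-\gamma\int_{\mathcal I}\chi(t)H_n(t)\,dt\Big\|\le6e^{-\Lambda}.
$$

We now restrict the frequency. Let $t\in\mathcal I$, $0\le\alpha\le\theta$ and $0\le\varphi\le\pi$. Write $E(te^{i\alpha},\varphi)$ as the exponential of $te^{i\alpha}(R+zW)$ plus a diagonal matrix. At a state with exit rate $q\leq\lambda$, the diagonal entry has real part

$$
-tq\cos\alpha-t(\gamma-q)\big(\cos\alpha-\cos(\alpha+\varphi)\big).
$$

Here $t(\gamma-q)\ge n/4$, and

$$
\cos\alpha-\cos(\alpha+\varphi)=2\sin(\alpha+\varphi/2)\sin(\varphi/2)\ge(\alpha+\varphi)\varphi/8 .
$$

By (4.2), and by (4.4) with $m=t$, $\psi=\alpha$ and $m'=0$,

$$
\|E(te^{i\alpha},\varphi)\|\le C\exp\big(-n(\alpha+\varphi)\varphi/32\big).
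$$

For $\varphi\ge\varphi_0$, use Cauchy's theorem to replace $\mathcal I$ by the segment $e^{i\theta}\mathcal I$ and two circular arcs. On the segment, $\|E\|\le Ce^{-\Lambda}$ and $|\chi|\le e$. On the arcs, $\|E\|\le C$ and $|\chi|\le e^{1-\Lambda}$. The contour has length at most $Ct_0$, so $\gamma\|\int_{\mathcal I}\chi E\,dt\|\le Cne^{-\Lambda}$. The case $\varphi\le-\varphi_0$ follows by conjugation, and (4.1) completes the proof. ∎

### 4.3. The rank bound

**Lemma 4.3.** *Let $n\ge0$ and $\Lambda\ge D+2+\log(w(n+1))$. For every cut, $G_n$ is within $C(n+1)e^{-\Lambda}$ of a real matrix whose rank at that cut is at most*

$$
\Lambda^{C(D+1)}\,w^DL^{D/2}\,(1+L\rho^2/\gamma^2).
$$

*Proof.* **Small exponents.** Let $n<1000\Lambda$. Since $\|P_{n,\ell}\|\le\binom{n+\ell}{n}2^{-\ell}$, the terms with $\ell>\ell_0$ have total norm at most $(2/3)^{\ell_0}4^{n+1}$. This is at most $e^{-\Lambda}$ for some $\ell_0\le C\Lambda$.

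The matrix $P_{n,\ell}$ is the coefficient of $u^\ell$ in $(K+uR/\gamma)^{n+\ell}$. Expand this power using (2.1), and put $A=uR_1+\Delta_1+W_1$. The left factors of the retained terms are spanned by the coefficients, in $u$, of

$$
A^{j_0}U_{a_1}A^{j_1}\cdots U_{a_d}A^{j_d},\qquad d\le D,\quad j_0+\dots+j_d\le n+\ell_0 .
$$

There are at most $(D+1)w^D(C\Lambda)^{D+2}$ such coefficients, which proves the claim in this case.

**Expansion at the cut.** Let now $n\ge1000\Lambda$. For a word $a\in\{1,\dots,w\}^d$ and $\tau=(\tau_0,\dots,\tau_d)$, define

$$
F_a(\tau,\varphi)=e^{\tau_0A}U_{a_1}e^{\tau_1A}\cdots U_{a_d}e^{\tau_dA},\qquad A=R_1+z\Delta_1+zW_1 .
$$

Define $\tilde F_a$ in the same way on the right side, using $V_a$. Expand the exponential in (4.6) as a Dyson series in the crossing terms. By (A2), the series stops at order $D$. The double integral in (4.6), with its prefactor, therefore equals

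$$
\sum_{d=0}^D\sum_{a}\int_{-\varphi_0}^{\varphi_0}\int_{\tau\ge0,\ \tau_0+\dots+\tau_d\in\mathcal I}c_d(\tau,\varphi)\,F_a(\tau,\varphi)\otimes\tilde F_a(\tau,\varphi)\,d\tau\,d\varphi, \tag{4.7}
$$

with scalar weights $|c_d|\le\gamma/(2\pi)$.

**Cells.** Cover $[0,3t_0]$ by the cell $[0,1/\gamma]$, followed by consecutive cells $[s,(1+\theta)s]$ with $s\le3t_0$. There are at most $C\Lambda/\theta$ cells, each of length at most $3\theta t_0$.

Divide $[-\varphi_0,\varphi_0]$ into as few equal cells as possible of length at most $\eta=\min\{\theta,1/(\rho t_0)\}$, where $\eta=\theta$ if $\rho=0$. Put $\Gamma=1+\rho/(\gamma\theta)$. By (4.3) and $n\theta^2\ge1$, the number of these cells is at most

$$
1+2\varphi_0/\theta+2\varphi_0\rho t_0\le C\Lambda\Gamma .
$$

A *box* is a product of $d+1$ time cells and one frequency cell. We count the boxes which meet the domain in (4.7). At each point of this domain, some coordinate $\tau_j$ is at least $t_0/(2d+2)$. Choose $j$, and the cells of the other $d$ time coordinates. Then $\tau_j$ is confined to an interval of length at most $|\mathcal I|+3d\theta t_0$.

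Every cell containing such a value of $\tau_j$, except possibly the first cell, has length at least $\theta t_0/(4d+4)$. By (4.5) and $d+1\le\Lambda$, there are at most $C\Lambda^2\Gamma$ choices for this cell. The number of boxes is thus at most

$$
C\Lambda^4\,(C\Lambda/\theta)^d\,\Gamma^2 . \tag{4.8}
$$

**Polynomial approximation.** Around the midpoint of each cell, take the complex disc whose radius is the length of the cell. Let $\tau_j$ and $\varphi$ lie in such discs.

For the first time cell, $\|\tau_jA\|\le C$. For the others,

$$
|\tau_jz|\le5t_0,\qquad|\arg(\tau_jz)|\le3\theta+\varphi_0,\qquad\rho\,\big||\tau_j|-|\tau_jz|\big|\le C\rho t_0\eta\le C .
$$

By (4.2), $|e^{\tau_jA}|$ is bounded by the matrix $Y$ of Lemma 4.1 with $m=|\tau_jz|$, $\psi=\arg(\tau_jz)$ and $m'=\big||\tau_j|-|\tau_jz|\big|$. In both cases, using (4.3) and (4.4), we find $\|e^{\tau_jA}\|\le e^{C\Lambda}$. On the polydisc of a box we therefore have

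$$
\|F_a\|\le e^{C(d+1)\Lambda}\prod_j\|U_{a_j}\|,\qquad\|\tilde F_a\|\le e^{C(d+1)\Lambda}\prod_j\|V_{a_j}\| .
$$

On each box, replace $F_a$ by its Taylor polynomial at the center, of degree less than $p$ in each of the $d+2$ variables. By Cauchy's estimates, the error is at most $(d+2)2^{d+2-p}$ times the bound above. Since $\|U_a\|\,\|V_a\|\le\gamma$ and $\gamma t_0=n$, the resulting change in (4.7) is at most

$$
\sum_{d=0}^Dw^d(3n)^{d+1}e^{C(d+1)\Lambda}(d+2)2^{d+2-p} .
$$

This is at most $e^{-\Lambda}$ for some $p\le C\Lambda^2$.

After the replacement, each Taylor coefficient can be taken out of the integral and gives one Kronecker product. Taking real parts at most doubles their number. By (4.8), the rank is at most

$$
2\sum_{d=0}^Dw^d\cdot C\Lambda^4(C\Lambda/\theta)^d\,\Gamma^2\cdot p^{d+2}.
$$

The claim follows from $1/\theta\le\sqrt{1000\Lambda L}$ and Lemma 4.2. ∎

**Theorem 4.4.** *Assume (A1)–(A3), and let $\gamma\ge2\lambda$, $n\ge1$ and $0<\varepsilon\le1/2$. With $\Xi=(D+1)\log_2(kwLn/\varepsilon)$ and an absolute constant $C$,*

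$$
\operatorname{rank}_\varepsilon(M^n)\le\Xi^{C(D+1)}\,w^D\,L^{D/2}\left(1+\frac{L\rho^2}{\gamma^2}\right).
$$

*The same bound holds for $G_{n-1}$ and $G_n$.*

*Proof.* Apply Lemma 4.3 to $G_{n-1}$ or $G_n$ at every cut, with $\Lambda=C_1\Xi^3$. The resulting rank bound $r$ satisfies $\log r\le C\Xi\log\Lambda$. Lemma 3.1 gives a tensor train with ranks at most $r$ and error at most

$$
(6r^2)^{\lceil\log_2k\rceil}\,C(n+1)e^{-\Lambda}\le\exp(C\Xi^2\log\Lambda-\Lambda).
$$

This is at most $\varepsilon/2$ if the absolute constant $C_1$ is large enough. Finally, $M^n=G_n(I-R/\gamma)$, and the last factor has TT-ranks at most $2$ and norm at most $3/2$. ∎

### 4.4. Comparison with the inverse

Suppose that the chain has a unique absorbing state $N$, with coordinate vector $e_N$, and put $J=I-e_Ne_N^T$. The Neumann series is used to apply

$$
Z=\int_0^\infty e^{tQ}J\,dt,
$$

which is minus the inverse of the transient block of $Q$, padded with zeros. The MTTA from the distribution $\pi_0$ is $\pi_0^TZ\mathbf 1$. Thus $T=\|Z\|\geq1/\lambda$ is the largest MTTA over the initial states.

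**Theorem 4.5.** *Assume (A1)–(A3) and a unique absorbing state. For $0<\varepsilon\le1/2$ and $\Xi=(D+1)\log_2(kwL\lambda T/\varepsilon)$,*

$$
\operatorname{rank}_{\varepsilon T}(Z)\le\Xi^{C(D+1)}\,w^D\,L^{(D+1)/2}.
$$

*Proof.* Let $\Lambda=C_1\Xi^3$ and $t_1=4T\Lambda$. Markov's inequality gives $\|e^{2TQ}J\|\le1/2$, so the integral over $t>t_1$ has norm at most $2Te^{-\Lambda}$.

Expand $\int_0^{t_1}e^{tQ}dt$ at a cut as in (4.7), with $z=1$, weight one, and no frequency variable. Use the cell $[0,1/\lambda]$, followed by geometric cells with $\theta=1/(4\sqrt L)$. At most $C\Lambda\sqrt L$ cells cover $[0,t_1]$, so there are at most $(C\Lambda\sqrt L)^{d+1}$ boxes.

On the disc of the first cell, each exponential has norm at most $e^3$. On the other discs it has norm at most $2$, by (4.2) and Lemma 4.1 with $|\psi|\le2\theta$ and $m'=0$. Taylor polynomials of degree less than $p$ give a total error of at most

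$$
\sum_{d\le D}(w\lambda)^d(Ct_1)^{d+1}2^{-p},
$$

which is at most $Te^{-\Lambda}$ for some $p\le C\Lambda^2$. Multiplication by $J$ at most doubles the rank. We conclude by Lemma 3.1, as in Theorem 4.4. ∎

## 5. Computational remarks

In this section we assume (A1)–(A3) and a unique absorbing state $N$.

### 5.1. The correction of the last column

The convergence theorem of [1] concerns the matrix $M_S=M-(\gamma I-R)^{-1}S$, where $S=(Q+\gamma I)e_Ne_N^T$. The last row of $M_S$ is zero, and $M_SJ=MJ=JMJ$. It follows that

$$
M_S^n=M^n-G_{n-1}S/\gamma,\qquad M^n=M_S^n(I-\mathbf 1e_N^T)+\mathbf 1e_N^T .
$$

The matrix $S/\gamma$ has norm at most one and TT-ranks at most $w+2$. By the first identity, Theorem 4.4 holds for $M_S^n$ with an additional factor $w+3$. The second identity gives $\operatorname{rank}_{1/2}(M^n)\le2\operatorname{rank}_{1/4}(M_S^n)+1$, which transfers the lower bounds of Section 6.

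### 5.2. The choice of $\gamma$

Theorem 4.4 suggests the shift

$$
\gamma=\max\{2\lambda,\ \sqrt L\,\rho\},
$$

for which the last factor in the bound is at most $2$. The examples of Section 6 show that, up to polylogarithmic factors, the order $\sqrt L\rho$ is needed in general to remove that factor.

The cost in iterations is small. The expected number of rings before absorption is at most $\gamma T$, so $\|M^nJ\|\le\gamma T/n$. Since $M^{mn}J=(M^nJ)^m$, we reach $\|M^nJ\|\le\varepsilon$ after at most

$$
\log_2(\gamma T)+\log_2\log_2(1/\varepsilon)+O(1)
$$

squarings. Passing from $2\lambda$ to the suggested shift adds at most $\frac12\log_2L$ to this bound.

**Remark 5.1.** A local transition may also be regarded as a broadcast which crosses no cut. Doing so for all of them gives $R=0$ and $M=I+Q/\gamma$, and leaves $w$, $D$, $L$ and $\lambda$ unchanged. The powers of the ordinary uniformized matrix therefore satisfy Theorem 4.4 without the last factor, for every $\gamma\ge2\lambda$. That factor is due to the splitting.

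## 6. Case studies

We now apply Lemma 3.2. The chain is observed at the $n$-th counted ring, and every local transition delays this moment. One side of a cut can estimate the elapsed time from its own state. From the delay it learns how active the other side has been, even if the two sides never interact.

We use the following standard maximal inequality [13, Sections 4 and 7]. If $\omega_1,\dots,\omega_m$ are independent random points of $\mathbb R^2$, not necessarily identically distributed, then

$$
\mathbb E\sup_B\Big|\sum_{i=1}^m\big(1_B(\omega_i)-\mathbb P(\omega_i\in B)\big)\Big|\le C\sqrt m, \tag{6.1}
$$

where $B$ ranges over products of two intervals and $C$ is absolute.

### 6.1. A common shock model

Fix $D\ge0$. The network consists of a source and $k-1$ identical units.

- The source has states $0,\dots,D$. In a state $j<D$, it moves to $j+1$ at rate $1$ and broadcasts a *shock*.
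- A unit has states $0,\dots,D+2$. Its local transitions, all of rate $1$, are $0\to1$ and $j\to D+2$ for $1\le j\le D+1$.
- A shock moves a unit from $j$ to $j+1$ if $1\le j\le D$, and otherwise leaves it unchanged.

There is a unique absorbing state. For every ordering, (A1)–(A3) hold with the given $D$, with $w=1$ and with $L=2k+D$. Moreover, $\rho=k-1\le\lambda\le k$.

**Theorem 6.1.** *For every $D\geq0$ there are $c>0$ and $k_0$ with the following property. For the shock model with $k\ge k_0$, every $\gamma\ge\lambda$ and every ordering of the automata, there is a power of two $n\le200(D+1)\gamma$ such that*

$$
\operatorname{rank}_{1/2}(M^n)\ge c\,k^{D/2}\left(1+\frac{k\rho^2}{\gamma^2}\right).
$$

*Proof.* All implied constants depend only on $D$, and $k$ is large. Put $t_*=100(D+1)$, and let $n$ be the power of two in $[\gamma t_*,2\gamma t_*)$.

Take the middle cut. For integers $a,b\in[k/10,k/5]$, start $a$ units on the left and $b$ units on the right in state $0$, and call them *active*. Start the other units in state $D+2$, and the source in state $0$. This defines the states $x_a$ and $y_b$.

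Let $u_1<\dots<u_D$ be the shock times, and $u_0=0$. The gaps $\tau_j=u_{j+1}-u_j$, for $0\le j<D$, are independent standard exponential variables. Let $\xi_i$ be the time at which the active unit $i$ leaves state $0$, and $\zeta_i$ the time at which it reaches $D+2$. The pairs $(\xi_i,\zeta_i)$ are independent, with density $e^{-\zeta}$ on $0<\xi<\zeta$. Let $\Pi(t)$ be the total number of rings up to time $t$.

With probability at least $0.96$, all of the following hold:

1. $u_D\le t_*-1$, by Markov's inequality.
2. $\Pi(t)=\gamma t+O(\sqrt\gamma)$ for all $t\le3t_*$, by Kolmogorov's inequality.
3. On each side, the number of pairs $(\xi_i,\zeta_i)$ in any product of intervals is within $O(\sqrt k)$ of its mean, by (6.1).

We work on this event. Let $\sigma$ be the time of the $n$-th counted ring. There are at most $2(a+b)\le2\gamma$ local rings, so property 2 gives $\nu(t_*-1)<n<\nu(3t_*)$. Hence $t_*-1<\sigma\leq3t_*$.

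The expected number of local transitions of an active unit up to time $t$ is $\mu(t)=2-(2+t)e^{-t}$. Subtracting the local rings from $\Pi(\sigma)$, we find

$$
\gamma\sigma-(a+b)\mu(\sigma)=n+O(\sqrt\gamma). \tag{6.2}
$$

Let $m_j$ be the number of left units in state $j$ at time $\sigma$. An active unit is in state $0$ exactly when $\xi_i>\sigma$. For $0\le j<D$, it is in state $D+1-j$ exactly when $u_j<\xi_i\le u_{j+1}$ and $\zeta_i>\sigma$. By property 3,

$$
m_0=ae^{-\sigma}+O(\sqrt k),\qquad m_{D+1-j}=a\tau_je^{-\sigma}+O(\sqrt k).
$$

From $a$ and its own final state, the left side can thus compute

$$
\hat\sigma=\log\frac a{m_0}=\sigma+O(k^{-1/2}),\qquad\hat\tau_j=\frac{m_{D+1-j}}{m_0}=\tau_j+O(k^{-1/2}).
$$

The function $\mu$ is $1$-Lipschitz, and it is at least $1$ on the relevant range. By (6.2) and $\gamma\ge k-1$,

$$
\hat b=\frac{\gamma\hat\sigma-n}{\mu(\hat\sigma)}-a=b+O(\gamma/\sqrt k).
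$$

In the same way, the right side estimates $a$ and the gaps $\tau_j$.

Let $\mathcal A$ be a longest arithmetic progression of integers in $[k/10,k/5]$ with step $\lceil C_2\gamma/\sqrt k\rceil$. If $C_2$ is large and $a,b\in\mathcal A$, rounding the estimates to $\mathcal A$ recovers $a$ and $b$ exactly. We have $|\mathcal A|\ge c_1(1+k^{3/2}/\gamma)$ for some $c_1>0$.

Let $h=C_3/\sqrt k$ and $\kappa=(\lfloor\tau_j/h\rfloor)_{0\le j<D}$. Each value of $\kappa$ has probability at most $h^D$. Both sides recover $\kappa$ from their estimates, unless some $\tau_j$ is within $O(k^{-1/2})$ of $h\mathbb Z$. This exception has probability $O(1/C_3+k^{-1/2})$, which is at most $0.01$ for large $C_3$ and $k$.

These rules define maps $f$ and $g$, extended arbitrarily where the formulas are undefined, which satisfy (3.1) with probability at least $0.95$. Lemma 3.2 gives $\operatorname{rank}_{1/2}(M^n)\ge0.3|\mathcal A|^2h^{-D}$. The claim follows because $\rho\le k$. ∎

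For fixed $D$ and $\gamma\ge2\lambda$, Theorems 4.4 and 6.1 agree up to a power of $\log(k\gamma/(\lambda\varepsilon))$, at every accuracy $\varepsilon\le1/2$.

### 6.2. The cyber-physical system of Masetti and Robol

In the test problems of [1], component $i$ has three states: working (1), software failed (2), and hardware failed (3). Its local transitions are $1\to3$ at rate $i/10$, and $2\to3$ at rate $i$. The transition $1\to2$ has rate $i$ and is a broadcast. It also moves from $1$ to $2$ every component $j$ with $\mathcal T(i,j)=1$, where $\mathcal T$ is a given topology with unit diagonal.

Each broadcast fires at most once. Hence (A1)–(A3) hold with $L=2k$, with $D$ the largest number of sets $\{j:\mathcal T(i,j)=1\}$ split by a cut, and with $w=\max\{D,1\}$. We have $\rho=k(k+1)/2$ and $\lambda=1.1\rho$.

**Theorem 6.2.** *There are absolute constants $c>0$ and $k_0$ with the following property. For this system with $k\ge k_0$, every topology, every ordering and every $\gamma\ge\lambda$, there is a power of two $n\le200\gamma/k$ such that*

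$$
\operatorname{rank}_{1/2}(M^n)\ge c\,(1+k\rho^2/\gamma^2).
$$

*Proof.* Dividing $\gamma$ and all the rates by $k$ does not change $M$. After this scaling, $k/2\le\rho\le k$ and $\gamma\ge k/2$. Let $t_*=100$, and let $n$ be the power of two in $[\gamma t_*,2\gamma t_*)$.

Choose a cut with at least $k/5$ components of index $i\ge k/2$ on each side. For integers $a,b\in[k/10,k/5]$, start the first $a$ of them on the left and the first $b$ on the right in state $2$. Start all the other components in state $3$. No synchronization is ever enabled, and the active components fail independently, with rates $r_i\in[1/2,1]$.

Let $\mu_a(t)=\sum_i(1-e^{-r_it})$, the sum being over the active left components, and define $\tilde\mu_b(t)$ similarly on the right. Argue as in Theorem 6.1, applying (6.1) to the failure times. With probability at least $0.96$, we have $\sigma\in[t_*-1,3t_*]$, the numbers of failures on the two sides are $\mu_a(\sigma)+O(\sqrt k)$ and $\tilde\mu_b(\sigma)+O(\sqrt k)$, and

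$$
\gamma\sigma-\mu_a(\sigma)-\tilde\mu_b(\sigma)=n+O(\sqrt\gamma).
$$

On $[t_*-1,3t_*]$, the derivatives of $\mu_a$ and $\tilde\mu_b$ lie between two positive constant multiples of $k$. The left side chooses $\hat\sigma$ in this interval so that $\mu_a(\hat\sigma)$ is closest to its number of failures. Then $\hat\sigma=\sigma+O(k^{-1/2})$, and hence

$$
\tilde\mu_b(\hat\sigma)=\gamma\hat\sigma-n-\mu_a(\hat\sigma)+O(\gamma/\sqrt k).
$$

Increasing $b$ by one increases $\tilde\mu_b(\hat\sigma)$ by at least $1/2$. The left side therefore determines $b$ up to $O(\gamma/\sqrt k)$, and likewise the right side determines $a$. We conclude by Lemma 3.2, with $\mathcal A$ as in Theorem 6.1, a constant $\kappa$, and $p=1$. ∎

**Remark 6.3.** For $\mathcal T=I$ the components are independent, and $D=0$. At any relative accuracy between $1/2$ and a fixed inverse power of $k$, the results compare as follows.

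| Matrix | TT-rank needed |
|---|---|
| $e^{tQ}$ | $1$ |
| $Z$ | at most $\sqrt k\,\operatorname{polylog}(k)$ |
| $M^n$ with $\gamma=2\lambda$ | at most $k\,\operatorname{polylog}(kn)$, and $\Omega(k)$ at some squaring step |
| $M^n$ with $\gamma=2\sqrt k\,\lambda$ | at most $\operatorname{polylog}(kn)$ |

With the small shift, the method passes through a matrix whose rank exceeds that of the inverse by a factor of at least $\sqrt k/\operatorname{polylog}(k)$.

## 7. Conclusions

For absorbing broadcast networks with a bounded number of crossings, and for $\gamma\ge2\lambda$, we have determined the worst-case ranks of the squaring iterates in the infinity norm, up to polylogarithmic factors. Each firing across a cut contributes a factor $\sqrt L$. The splitting contributes a further factor $1+L\rho^2/\gamma^2$, which a shift of order $\sqrt L\rho$ removes.

The upper bound does not cover shifts in $[\lambda,2\lambda)$, nor synchronizations which can be blocked by a receiver. The results are consistent with the observations in [1], but they are asymptotic, they refer to the whole potential state space, and standard TT rounding minimizes a Frobenius error. Whether an efficient rounding procedure attains the same ranks in the infinity norm remains open.
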